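# UNLABELED SENSING: A SHORT PROOF OF UNIQUENESS FOR EQUAL-NORM SIGNALS UNDER EXPONENTIAL SPACING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When linear measurements arrive without their labels, different signals can produce the same data. Elhami, Scholefield, Béjar and Vetterli [1, 2] showed that two distinct planar signals of equal norm cannot do so, in the absence of noise, if they are sampled by $N\ge4$ exponentially spaced unit vectors. Their proof analyzes the unknown permutation case by case and uses arithmetic properties of the sampling angles. This note replaces both steps by one counting identity. Uniqueness then needs only two facts: the sampling vectors lie in an open half-plane, and they have no mirror symmetry. The proof also covers $N=3$, and the same identity gives all noiseless solutions for equally spaced vectors.

## 1. UNIQUENESS IN THE EXPONENTIALLY SPACED SETTING

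Write $\boldsymbol v(u)=[\cos u,\sin u]^T$, with angles taken modulo $2\pi$. The sampling matrix $\boldsymbol\Phi$ has rows $\boldsymbol v_i^T$, where $\boldsymbol v_i=\boldsymbol v(\varphi_i)$. The *bisector* of two sampling vectors is the line $\{\boldsymbol x:\boldsymbol v_i^T\boldsymbol x=\boldsymbol v_j^T\boldsymbol x\}$. All rotations and reflections fix the origin.

The exponentially spaced angles are

$$\varphi_i=2\pi\,\frac{2^i-1}{2^N-1},\qquad i=0,\dots,N-1. \tag{1}$$

Each gap $\varphi_{i+1}-\varphi_i$ is twice the previous one. Also $0=\varphi_0<\dots<\varphi_{N-1}=\pi\frac{2^N-2}{2^N-1}<\pi$, so the sampling vectors lie in an open half-plane bounded by a line through the origin.

The following is Theorem 2 of [1], with $N\ge4$ relaxed to $N\ge3$.

**Theorem 1.** *Let $\boldsymbol\Phi$ be given by (1) with $N\ge3$. Let $\boldsymbol x,\boldsymbol x'\in\mathbb R^2$ satisfy $\|\boldsymbol x\|=\|\boldsymbol x'\|$ and $\boldsymbol{\Phi x}=\boldsymbol{P\Phi x}'$, where $\boldsymbol P\ne\boldsymbol I$ is a permutation matrix. Then $\boldsymbol x=\boldsymbol x'$, and this point lies on the bisector of two sampling vectors.*

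*Proof.* The claim is trivial if the common norm is zero, so we scale to $\boldsymbol x=\boldsymbol v(\theta)$ and $\boldsymbol x'=\boldsymbol v(\theta')$. The reflection $u\mapsto\theta+\theta'-u$ exchanges $\boldsymbol x$ and $\boldsymbol x'$. Let $A$ be the set of sampling vectors whose image under this reflection is not a sampling vector.

The set $A$ is nonempty. Otherwise the reflection would permute the sampling vectors, preserving both the unique closest pair $\{\boldsymbol v_0,\boldsymbol v_1\}$ and the unique farthest pair $\{\boldsymbol v_0,\boldsymbol v_{N-1}\}$. It would then fix their only common element $\boldsymbol v_0$, and hence also $\boldsymbol v_1$. But a reflection cannot fix two independent vectors.

The vectors in $A$ lie in an open half-plane, so their sum is nonzero. By Lemma 1 below, the rotation by $\theta'-\theta$ permutes $A$, and therefore fixes this sum. A planar rotation that fixes a nonzero vector is the identity, so $\boldsymbol x=\boldsymbol x'$.

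Finally, $\boldsymbol{\Phi x}=\boldsymbol{P\Phi x}$ with $\boldsymbol P\ne\boldsymbol I$ gives $\boldsymbol v_i^T\boldsymbol x=\boldsymbol v_j^T\boldsymbol x$ for some $i\ne j$. □

**Lemma 1.** *Take any finite set of distinct unit sampling vectors in the plane. If $\boldsymbol v(\theta)$ and $\boldsymbol v(\theta')$ have the same samples up to order, then the set $A$ defined above is invariant under the rotation by $\theta'-\theta$.*

*Proof.* Put $f(u)=1$ if $\boldsymbol v(u)$ is a sampling vector, and $f(u)=0$ otherwise. The sample $\cos(\varphi_i-\theta)$ equals $\cos t$ exactly when $\varphi_i=\theta\pm t$. Counting how often $\cos t$ occurs among the samples of each signal therefore gives

$$f(\theta+t)+f(\theta-t)=f(\theta'+t)+f(\theta'-t)\qquad\text{for all }t. \tag{2}$$

(For $t=0$ and $t=\pi$, both sides are twice the count.) With $g(u)=f(u)-f(\theta+\theta'-u)$, equation (2) rearranges to

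$$g(\theta+t)=g(\theta'+t).$$

So $g$ is unchanged by a shift of $\theta'-\theta$. Since $A=\{\boldsymbol v(u):g(u)=1\}$, the lemma follows. □

This completes the proof of Theorem 1. Nothing below is needed for it.

**Corollary 1.** *Finitely many distinct unit sampling vectors in an open half-plane distinguish every two planar signals of equal norm by their noiseless unordered samples if and only if no reflection permutes these vectors.*

*Proof.* If no reflection permutes them, then $A$ is always nonempty and the proof of Theorem 1 applies. If some reflection does permute them, then each signal off its axis has the same unordered samples as its mirror image. □

**Remark 1 (the permutation).** The proof in [1] also identifies $\boldsymbol P$, and this is easily recovered for $\boldsymbol x\ne\boldsymbol 0$. A tie $\boldsymbol v_i^T\boldsymbol x=\boldsymbol v_j^T\boldsymbol x$ with $i\ne j$ means $\varphi_i+\varphi_j\equiv2\theta\pmod{2\pi}$. The left side lies in $[0,2\pi)$, so $\theta$ determines $2^i+2^j$, whose binary expansion determines $\{i,j\}$. Thus only one pair is tied, and $\boldsymbol P$ is the transposition of that pair.

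**Remark 2 (small $N$).** Theorem 1 fails for $N=2$, because a reflection exchanges the two sampling vectors. For $N=3$ the equal-norm hypothesis is necessary. Indeed, if $\boldsymbol P$ is a 3-cycle, then $\boldsymbol{\Phi x}=\boldsymbol{P\Phi x}'$ consists of three homogeneous equations in four unknowns, so it has a nonzero solution. This solution has $\boldsymbol x\ne\boldsymbol x'$, since a nonzero signal cannot have three equal samples.

## 2. ALL SOLUTIONS IN THE EQUALLY SPACED SETTINGS

Lemma 1 also gives the solution counts in Theorem 1 of [1]. Call an orthogonal map a *symmetry* if it permutes the sampling vectors.

**Theorem 2.** *For $i=0,\dots,N-1$, let either*

- *(a) $\varphi_i=2\pi i/N$ with $N\ge3$, or*
- *(b) $\varphi_i=\pi i/N$ with $N\ge2$.*

*The signals with the same noiseless unordered samples as a given $\boldsymbol x\ne\boldsymbol 0$ are exactly the images of $\boldsymbol x$ under the symmetries. Their number is $2N$ in (a) and $2$ in (b), unless $\boldsymbol x$ lies on the axis of a reflection symmetry, in which case the number is halved.*

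*Proof.* A symmetry clearly preserves the unordered samples. Conversely, suppose $\boldsymbol x'$ has the same unordered samples as $\boldsymbol x$. In both settings a geometric series gives $\sum_i\boldsymbol v(2\varphi_i)=\boldsymbol 0$, so $\sum_i\cos^2(\varphi_i-u)=N/2$ for every $u$. The sum of the squared samples therefore determines the norm, and we may scale to $\boldsymbol x=\boldsymbol v(\theta)$ and $\boldsymbol x'=\boldsymbol v(\theta')$.

If $A$ is empty, the reflection exchanging $\boldsymbol x$ and $\boldsymbol x'$ is a symmetry. Suppose $A$ is nonempty. In (b), the half-plane argument of Theorem 1 gives $\boldsymbol x'=\boldsymbol x$. In (a), the sampling vectors and their mirror images form two regular $N$-gons on the unit circle, whose vertex sets are equal or disjoint. Hence $A$ contains every sampling vector, and by Lemma 1 the rotation taking $\boldsymbol x$ to $\boldsymbol x'$ is a symmetry.

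A regular $N$-gon has $2N$ symmetries. In (b), a symmetry preserves the farthest pair $\{\boldsymbol v_0,\boldsymbol v_{N-1}\}$, so the symmetries are the identity and the reflection exchanging this pair. The counts follow because the only nonidentity orthogonal map fixing $\boldsymbol x$ is the reflection in the line through $\boldsymbol x$. □

The counts stated in [1] are $2N$ for odd $N$ and $2$ for even $N$, with the angles written out only for odd $N$. Theorem 2 shows how they should be read. The even count holds for spacing over a half circle and fails for spacing over the full circle when $N\ge4$. Both counts require $\boldsymbol x$ to be off the symmetry axes.

## 3. THE ARGUMENT COMPARED TO EARLIER PROOFS

The closest earlier work is the report [1], which supplies the proofs for [2]. It contains the only previous proof of Theorem 1 (for $N\ge4$) that I know of. The two arguments start from the same observation, that equal cosines come from equal or opposite angles. They then differ as follows.

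- **The permutation.** Lemma 2 of [1] follows each row through the permutation, chooses a sign for it, and treats four cases according to how many rows take each sign. Identity (2) counts both signs together and does not involve the permutation.
- **The angles.** The cases in [1] rely on the nonzero differences $\varphi_i-\varphi_j$ being distinct, and its Lemma 3 shows that the bisectors are distinct. The proof of Theorem 1 above uses neither fact. For example, Corollary 1 applies to the angles $0,\alpha,2\alpha,4\alpha$ with $0<\alpha<\pi/4$, whose differences repeat.

Three elementary facts rederived here come from [1]. These are the half-plane property (its Lemma 5, used there for the noise analysis), the distinctness of bisectors in Remark 1 (its Lemma 3), and the sum-of-squares step in Theorem 2 (its Lemma 1). The description of the equally spaced solutions by rotations and reflections is also due to [1].

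Unnikrishnan, Haghighatshoar and Vetterli [3] proved that $N\ge2K$ unlabeled measurements with i.i.d. continuously distributed coefficients almost surely determine every signal in $\mathbb R^K$. They sum sampling vectors over the cycles of the permutation, a device related to the sum over $A$ used here. Dokmanić [4] gave a simpler proof of uniqueness for almost all matrices with $N\ge 2K$. These results need no hypothesis on norms, but they do not decide uniqueness for a specified matrix such as (1).

This note does not address the noise bound or the algorithms of [1], nor whether the equal-norm hypothesis of [1] can be removed for $N\ge4$.

## References

[1] G. Elhami, A. Scholefield, B. Béjar, and M. Vetterli, "Unlabeled sensing: Algorithm and guarantees," Technical Report, EPFL, 2016.

[2] G. Elhami, A. Scholefield, B. Béjar Haro, and M. Vetterli, "Unlabeled sensing: Reconstruction algorithm and theoretical guarantees," in *IEEE International Conference on Acoustics, Speech and Signal Processing (ICASSP)*, 2017.

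[3] J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Transactions on Information Theory*, vol. 64, no. 5, pp. 3237–3253, 2018. arXiv:1512.00115.

[4] I. Dokmanić, "Permutations unlabeled beyond sampling unknown," *IEEE Signal Processing Letters*, 2019. arXiv:1812.00498.
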